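# A Priori $L^2$-Error Estimates Beyond First Order for State Constrained Elliptic Control with Thick Contact Sets in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of Poisson's equation on a convex polygon or polyhedron, with a bounded desired state and $C^4$ bounds on the state, discretized by linear finite elements on quasi-uniform meshes. Let $K$ be the support of the Lagrange multiplier. Suppose that near $K$ the bounds are affine or are discretized by a Ritz projection. Then state and control converge in $L^2$ with an order above one if $K$ satisfies a density condition, and with order $3/2$ if $K$ is the closure of a Lipschitz open set. If moreover $\partial K$ is smooth and the data are nondegenerate on $K$, the state error is $O(h^2|\ln h|)$ in both dimensions, and it is $O(h^2)$ if there are no active points outside $K$. For such smooth contact and interpolated curved bounds we prove $O(h^{4/3}|\ln h|^{2/3})$, and we show that the exponent $4/3$ cannot be increased. A second example shows that the state may converge with only first order if $K$ is a piece of a hyperplane.

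## 1. Introduction

This paper deals with the finite element error of the optimal state in the problem

$$(\mathbb P)\qquad \min\ J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad -\Delta u=q,\quad u|_{\partial\Omega}=0,\quad u^-\le u\le u^+\ \text{in }\bar\Omega,$$

posed on $\Omega\subset\mathbb R^d$, $d=2,3$.

For linear elements, Deckelnick and Hinze [10] and Meyer [15] obtained the order $2-d/2-\varepsilon$ for the control. Casas, Mateos and Vexler [7] reached first order, up to a logarithm, in both dimensions; see also Brenner, Gedicke and Sung [5]. The state inherits these rates, but it usually converges faster in computations. Brenner [4] lists the justification of higher rates in weaker norms as an open problem. For the second order obstacle problem, Christof and Meyer [9] showed that the gain expected from duality can fail.

The closest earlier work is that of Neitzel and Wollner [16], who extend a duality argument of Leykekhman, Meidner and Vexler [14]. They insert a problem $(\mathbb P^N)$, with constraints at $N$ points, between $(\mathbb P)$ and the discrete problem $(\mathbb P_h)$. Their Theorem 19 gives

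$$\|\bar u_N-\bar u_h\|\le C_{h,N}\,h^{4-d}(|\ln h|+1)^{7-2d}.\tag{1.1}$$

They bound $C_{h,N}$ when the points are fixed and when the multiplier of $(\mathbb P)$ is zero. This leaves open the case of strongly active constraints on $\bar\Omega$. For $d=3$, moreover, (1.1) is only of first order.

We treat the strongly active case, with constraints at all mesh vertices. The rate depends on the support $K$ of the multiplier, which we call the *contact set*, and on the discrete bounds. These are *compatible* if near $K$ the bounds are affine or are discretized by a Ritz projection (Section 3). The standard scheme with constant bounds is always compatible. Theorems 11 and 12 give the following rates, with constants independent of $h$ and $N$.

| Contact set (Definition 2) | Discrete bounds | $L^2$-error of the state, $d=2,3$ |
|---|---|---|
| thick | compatible | $h^s$ for some $s>1$ |
| Lipschitz | compatible | $h^{3/2}$ |
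| regular | compatible | $h^2\lvert\ln h\rvert$ |
| regular, no active points outside $K$ | compatible | $h^2$ |
| regular | interpolated $C^4$ bounds | $h^{4/3}\lvert\ln h\rvert^{2/3}$ |

The first two rates also hold for the control, and the last three also hold for $\|\bar u_N-\bar u_h\|$. Theorem 14 shows that the exponent $4/3$ is sharp, and that no order above one holds without an assumption on $K$. We require smoother data than [16], and the properties of $K$ are hypotheses that we do not derive from the data. A fixed finite set of constraints is not considered.

The proofs combine two ideas. First, we split the difference between interpolant and Ritz projection into a part that vanishes on $K$ and a part generated by a small control. This uses the local techniques of Nitsche, Schatz and Wahlbin [17, 20], and it is related to Scholz's boundary strip estimate for mixed methods [21]. The Ritz error is viewed as a perturbation of the obstacle, as in [8]. Second, we replace the mesh dependent dual problem of [16] by a linear problem clamped on $K$. Feasibility of the discrete state then controls the error along $\partial K$.

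Sections 2 and 3 describe the continuous and the discrete problems. Section 4 contains the splitting, and Section 5 the duality argument and the main result. Section 6 gives consequences and the lower bounds.

## 2. The Continuous Problem $(\mathbb P)$ and its Contact Set

Let $\Omega$ be a bounded convex polygon or polyhedron, $\alpha>0$, $u^d\in L^\infty(\Omega)$ and $u^\pm\in C^4(\bar\Omega)$. We assume $u^-<u^+$ in $\bar\Omega$ and $u^-<0<u^+$ on $\partial\Omega$, so that a Slater point exists.

We write $\|\cdot\|_G$ for the norm of $L^2(G)$, omitting $G=\Omega$, and $\|\cdot\|_{m,p}$ for that of $W^{m,p}(\Omega)$. The solution operator $S$ of the state equation is an isomorphism from $L^2(\Omega)$ onto $X=H^2(\Omega)\cap H^1_0(\Omega)$. Hence
$$a(y,\varphi)=\alpha(\Delta y,\Delta\varphi)+(y,\varphi)$$
is an equivalent scalar product on $X$.

The following is known. See [6] for the optimality system and [11, 7, 5] for the regularity.

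**Theorem 1.** *Problem $(\mathbb P)$ has a unique solution $(\bar q,\bar u)$, and $\bar q\in H^1_0(\Omega)$. Among feasible pairs it is characterized by the existence of measures $\bar\mu^\pm\ge0$, supported in $A^\pm=\{\bar u=u^\pm\}$, such that $\lambda=\bar\mu^--\bar\mu^+$ satisfies*
$$\alpha(\nabla\bar q,\nabla\varphi)+(\bar u-u^d,\varphi)=\langle\lambda,\varphi\rangle\qquad\forall\varphi\in W^{1,6}_0(\Omega).\tag{2.1}$$

Put $A=A^+\cup A^-$ and $K=\operatorname{supp}\lambda\subset A$. Fix open neighborhoods $U^\pm$ of $A^\pm$ with disjoint closures, and an open set $\Omega_1$ with $U=U^+\cup U^-\Subset\Omega_1\Subset\Omega$. Choose $\psi\in C_c^4(\Omega)$ and $\sigma\in C_c^\infty(\Omega)$ with $\psi=u^\pm$ and $\sigma=\mp1$ on $U^\pm$. Define
$$v=\bar u-\psi,\qquad f=\alpha\Delta^2\psi+\psi-u^d.$$
Then
$$\alpha\Delta^2v+v+f=\lambda,\qquad \sigma\lambda=|\lambda|,\qquad \sigma v=|v|\ \text{on }U,\qquad v=0\ \text{on }K.\tag{2.2}$$

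Let $\delta=\operatorname{dist}(\cdot,K)$ and $K_r=\{\delta<r\}$, with $K_r=\emptyset$ if $K=\emptyset$. Fix a sufficiently small $r_0\le1$; in particular $K_{12r_0}\subset U$ and $2r_0<\operatorname{dist}(U,\partial\Omega_1)$. Let $\zeta_0\in C_c^\infty(K_{r_0})$ equal one on $K_{r_0/2}$. A *cutoff at scale $r$* is a smooth function with values in $[0,1]$ whose derivatives of order $j\le4$ are bounded by $Cr^{-j}$.

**Definition 2.** The contact set is

- *thick* if $|K\cap B_r(x)|\ge cr^d$ for all $x\in K$ and $r\le1$;
- *Lipschitz* if it is the closure of a Lipschitz open set, possibly empty;
- *regular* if it is Lipschitz, $\Gamma=\partial K$ is of class $C^5$, and $f$ is Hölder continuous near $K$ and has no zero on $K$.

Near $A^\pm$ we have $f=\alpha\Delta^2u^\pm+u^\pm-u^d$. For constant bounds, the last condition therefore says that $u^d$ differs from the active bound on $K$.

**Lemma 3.** *If $K$ is thick, there is $s\in(1,3/2]$ such that*
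$$\|\Delta v\|_{K_r}\le Cr^s\qquad(0<r\le12r_0).\tag{2.3}$$
*If $K$ is Lipschitz, this holds with $s=3/2$.*

*Proof.* Only small $r$ matter. The function $w=\zeta_0\Delta v\in H^1$ vanishes a.e. on $K$. By (2.2), $F=-\Delta w$ is square integrable on $\Omega\setminus K$. Poincaré's inequality on balls centered in $K$ gives
$$\|w\|_{K_r}\le Cr\|\nabla w\|_{K_{2r}}.\tag{2.4}$$
The right-hand side is $o(r)$, so cutting off near $K$ shows that $w\in H^1_0(\Omega\setminus K)$.

The boundary Hölder estimate [12, Sect. 8.10] needs only the density condition. It gives $|w|\le C\delta^\gamma$ for some $\gamma\in(0,1]$. Testing with the truncation of $w$ at the levels $\pm t$ gives $\int_{\{|w|<t\}}|\nabla w|^2\le Ct$. Thus $\|\nabla w\|^2_{K_{2r}}\le Cr^\gamma$, and (2.3) holds with $s=1+\gamma/2$.

For Lipschitz $K$ we use Savaré's translation argument [19]. After localization and rotation, $w$ vanishes below a Lipschitz graph and $F=-\Delta w$ is square integrable above it. For $t>0$ the translate $w_t=w(\cdot-te_d)$ is an admissible test function, and
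$$\|\nabla(w-w_t)\|^2=2(\nabla w,\nabla(w-w_t))=2(F,w-w_t)\le Ct.$$
Since $w_t=0$ in the strip of height $t$ above the graph, we obtain $\|\nabla w\|_{K_{2r}}^2\le Cr$. Now apply (2.4). □

For $x\in K_{2r_0}\setminus K$ define
$$m_\phi(x)=\sum_{j=0}^2\delta(x)^{j-2}\|D^j\phi\|_{L^\infty(B_{\delta(x)/2}(x))}.$$

**Lemma 4.** *If (2.3) holds with $s\in(0,2)$, then $\|m_v\|_{K_r\setminus K}\le Cr^s$ for $r\le2r_0$.*

*Proof.* Let $x_0\in K$ be nearest to $x$, and write $\delta=\delta(x)$. On $B=B_{4\delta}(x_0)$ the function $\sigma v$ is nonnegative, and it vanishes at $x_0$. Its harmonic replacement is nonnegative and, since $d\le3$, differs from it by at most $C\delta^{2-d/2}\|\Delta v\|_B$. Harnack's inequality gives
$$\|v\|_{L^\infty(B_{2\delta}(x_0))}\le C\delta^{2-d/2}\|\Delta v\|_B.$$
On $B_\delta(x)$ the function $\Delta^2v$ is bounded by (2.2). Interior estimates therefore yield
$$m_v(x)^2\le C\delta^{-d}\|\Delta v\|^2_{B_{5\delta}(x)}+C\delta^4.$$
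By Fubini's theorem, the integral over $\{r/2\le\delta<r\}$ is at most $C\|\Delta v\|^2_{K_{6r}}+Cr^4\le Cr^{2s}$. Summing over dyadic shells proves the claim. □

The decomposition of $\lambda$ into a volume and a surface part in the next proof goes back to Bergounioux and Kunisch [2]. We also need that the surface density is strictly positive.

**Lemma 5.** *Let $K$ be regular. Then $v\in W^{2,\infty}(\Omega_1)$ and, for $r_0$ small enough,*
$$c\delta^3\le|v|\le C\delta^3\ \text{ on }K_{2r_0},\qquad |\lambda|\ge c\,dx|_K+c\,dS|_\Gamma.\tag{2.5}$$

*Proof.* Outside $K$ we have $\alpha\Delta^2v+v=-f$, with $v=0$ and $\nabla v=0$ on $\Gamma$. Schauder theory [1] shows that $v$ is $C^4$ up to $\Gamma$ from outside. Since $\Delta v\in H^1$ vanishes on $K$, its trace on $\Gamma$ is zero. Hence $D^2v=0$ on $\Gamma$. With the outer normal $n$ of $K$, uniformly for $x\in\Gamma$,
$$\sigma v(x+tn(x))=b_3(x)t^3+b_4(x)t^4+o(t^4),\qquad t\downarrow0.$$
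Here $b_3\ge0$ is $C^1$ and $b_4$ is continuous. By (2.2),
$$|\lambda|=\sigma f\,dx|_K+6\alpha b_3\,dS|_\Gamma.$$
In particular $\sigma f>0$ on $K$. It remains to show that $b_3>0$.

Suppose $b_3(x_0)=0$. Then the tangential gradient of $b_3$ vanishes at $x_0$, and $b_4(x_0)\ge0$. The exterior Taylor polynomial of degree four of $\sigma v$ at $x_0$ is thus $b_4(x_0)((x-x_0)\cdot n(x_0))^4$. The equation gives $24\alpha b_4(x_0)=-\sigma f(x_0)<0$, a contradiction. □

## 3. The Problems $(\mathbb P^N)$ and $(\mathbb P_h)$ and their Properties

We consider conforming, shape regular, quasi-uniform simplicial meshes with sufficiently small maximal diameter $h$. Constants may depend on the data, the continuous solution, the fixed auxiliary functions and the mesh regularity, but not on $h$.

Let $V_h\subset H^1_0(\Omega)$ be the space of linear elements, $I_h$ the nodal interpolant and $R_h$ the Ritz projection. Put
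$$S_h=R_hS,\qquad \Theta_h=I_h-R_h.$$
Interpolation estimates, inverse estimates and the $L^2$-estimate for $R_h$ give, for $\phi\in X$, $\varphi_h\in V_h$ and elements $T$,
$$\sum_T\Big(\|\phi-I_h\phi\|^2_{L^\infty(T)}+\|\phi-R_h\phi\|^2_{L^\infty(T)}\Big)\le Ch^{4-d}\|D^2\phi\|^2,\tag{3.1}$$
$$|(\nabla(\phi-I_h\phi),\nabla\varphi_h)_T|\le C\|D^2\phi\|_T\|\varphi_h\|_T.\tag{3.2}$$
For $I_h$, estimate (3.1) holds elementwise.

Problem $(\mathbb P^N)$ is $(\mathbb P)$ with the bounds imposed only at the $N$ mesh vertices. For the fully discrete problem, fix $\psi_0\in C_c^2(\Omega)$ and set $u_h^\pm=I_hu^\pm-\Theta_h\psi_0$:
$$(\mathbb P_h)\qquad \min_{q\in L^2(\Omega)}J(q,S_hq)\quad\text{s.t.}\quad u_h^-\le S_hq\le u_h^+.$$
The choice $\psi_0=0$ is the standard scheme of [16].

We call the bounds *compatible* if $D^2(\psi-\psi_0)=0$ near $K$, and we then take $r_0$ so small that this holds on $K_{r_0}$. The standard scheme is compatible if the active bounds are affine near $K$. For curved bounds one can take $\psi_0=\psi$. This costs one discrete Poisson solve and requires only separated neighborhoods of the upper and lower active sets.

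**Lemma 6.** *The two problems have unique solutions $(\bar q_N,\bar u_N)$ and $(\bar q_h,\bar u_h)$, with $\bar q_h\in V_h$. There are multipliers $\lambda_N,\lambda_h$, concentrated at active vertices, such that*
$$a(\bar u_N-\bar u,\varphi)=\langle\lambda_N-\lambda,\varphi\rangle\qquad\forall\varphi\in X,\tag{3.3}$$
*and, with $\xi_h=\bar q_h-R_h\bar q$,*
$$\alpha(\nabla\xi_h,\nabla\varphi_h)+(\bar u_h-\bar u,\varphi_h)=\langle\lambda_h-\lambda,\varphi_h\rangle\qquad\forall\varphi_h\in V_h.\tag{3.4}$$
*For small $h$, their supports lie in any prescribed neighborhood of $A$. Furthermore $\sigma\lambda_N=|\lambda_N|$, $\sigma\lambda_h=|\lambda_h|$ and $\|\bar q_h\|+|\lambda_h|(\Omega)\le C$.*

*Proof.* By (3.1), each Slater point of $(\mathbb P)$ is a Slater point of both problems for small $h$. This gives solutions and multipliers. Subtracting (2.1) from their optimality systems gives (3.3) and (3.4).

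Slater points exist arbitrarily close to $\bar q$, so the upper limits of the optimal values are at most $J(\bar q,\bar u)$. The controls are therefore bounded. Their weak accumulation points are feasible for $(\mathbb P)$, and hence equal $\bar q$. Compactness of $S\colon L^2(\Omega)\to C(\bar\Omega)$ and (3.1) give uniform convergence of the states. This proves the claims on supports and signs.

Finally, test the discrete optimality system with $I_h\sigma$ and use (3.2). This gives $|\lambda_h|(\Omega)\le C(\|\bar q_h\|+1)$. □

We abbreviate $\Xi=|\xi_h|+|\bar u_h-\bar u|$.

## 4. Auxiliary Results

We use the interior maximum norm estimate of Schatz and Wahlbin [20, Theorem 1.1], combined with the $L^2$-estimate for $R_h$. There is $M\ge4$ such that, for $\phi\in X\cap W^{2,\infty}(\Omega_1)$ and $Mh\le r\le r_0$,
$$\|\Theta_h\phi\|_{L^\infty(U)}\le Ch^2\Big(\ln\frac rh\,\|D^2\phi\|_{L^\infty(\Omega_1)}+r^{-d/2}\|D^2\phi\|\Big).\tag{4.1}$$

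**Lemma 7.** *Let $\kappa_h=h^{2-d/2}\big(\sum_T|\lambda|(T)^2\big)^{1/2}$. For $\phi\in X$,*
$$\int\big(|\phi-I_h\phi|+|\phi-R_h\phi|\big)\,d|\lambda|\le C\kappa_h\|\phi\|_{2,2},\qquad \|\bar q-R_h\bar q\|\le C(\kappa_h+h^2).$$
*If (2.3) holds with $s\in(0,2)$, then $\kappa_h\le Ch^s$ and $\int|I_hv|\,d|\lambda|\le Ch^{2s}$.*

*Proof.* The first bound follows from (3.1) and the Cauchy–Schwarz inequality. For the second, let $g\in L^2(\Omega)$ and $\phi=Sg$. By (2.1),
$$\alpha(\bar q-R_h\bar q,g)=\alpha(\nabla\bar q,\nabla(\phi-R_h\phi))=\langle\lambda,\phi-R_h\phi\rangle-(\bar u-u^d,\phi-R_h\phi),$$
and the first bound applies.

If $T$ meets $K$, test (2.2) with a cutoff at scale $h$ that equals one on $T$ and is supported in a ball $B$ of radius $2h$ centered in $T\cap K$. This gives
$$|\lambda|(T)\le Ch^{d/2-2}\|\Delta v\|_B+Ch^{d/2}\|v+f\|_B.$$
Summation yields $\kappa_h\le Ch^s$. Since $v=0$ on $K$, the elementwise form of (3.1) and Lemma 4 give
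$$\int|I_hv|\,d|\lambda|\le C\kappa_h\|D^2v\|_{K_{2h}}\le Ch^{2s}.\qquad\square$$

For a closed set $D\subset\bar\Omega$ write $D_t=\{x\in\bar\Omega:\operatorname{dist}(x,D)<t\}$.

**Lemma 8.** *Let the Hessian of $\phi\in X$ vanish outside $D$. Let $Mh\le r\le r_0$ and $D_{6r}\cap K=\emptyset$. Then $\Theta_h\phi=\vartheta+S_h\pi$, where $\vartheta\in V_h$ and $\pi\in L^2(\Omega)$ vanish outside $D_{5r}$, and*
$$\|\vartheta\|+r^2\|\pi\|\le Ch^2\|D^2\phi\|,\qquad \int|\vartheta|\,d|\lambda_h|\le Cr^{-2}|D_{6r}|^{1/2}\|\Theta_h\phi\|_{L^\infty(U)}\|\Xi\|_{D_{6r}}.$$

*Proof.* Put $\theta=\Theta_h\phi$, so that $\|\theta\|\le Ch^2\|D^2\phi\|$. We have $(\nabla\theta,\nabla\varphi_h)=0$ whenever $\varphi_h$ vanishes on all elements meeting $D$.

Let $\eta$ be a cutoff at scale $r$, zero on $D_r$ and one outside $D_{2r}$. In terms of the stiffness matrix $(a_{ij})$ and nodal values,
$$\|\nabla I_h(\eta\theta)\|^2=(\nabla\theta,\nabla I_h(\eta^2\theta))-\tfrac12\sum_{i,j}a_{ij}(\eta_i-\eta_j)^2\theta_i\theta_j\le Cr^{-2}\|\theta\|^2,\tag{4.2}$$
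because the first term is zero and $|a_{ij}|\le Ch^{d-2}$.

Let $\zeta$ be a cutoff at scale $r$, zero on $D_{3r}$ and one outside $D_{4r}$. Set $p_h=I_h(\zeta\theta)$ and $\vartheta=\theta-p_h$. Then $\|\vartheta\|\le C\|\theta\|$, and for all $\varphi_h\in V_h$,
$$(\nabla p_h,\nabla\varphi_h)=(\nabla I_h(\zeta\theta),\nabla\varphi_h)-(\nabla\theta,\nabla I_h(\zeta\varphi_h)).$$
Only elements on which $\zeta$ is not constant contribute. Let $G\subset D_{5r}\setminus D_{2r}$ be their union.

If both interpolants are omitted, the right-hand side equals $-(2\nabla\zeta\cdot\nabla\theta+\theta\Delta\zeta,\varphi_h)$. The interpolation errors are controlled by
$$\|\nabla(\zeta w_h-I_h(\zeta w_h))\|_T\le Ch\big(r^{-1}\|\nabla w_h\|_T+r^{-2}\|w_h\|_T\big),\qquad w_h\in V_h.$$
An inverse estimate for $\varphi_h$ and (4.2) now give
$$|(\nabla p_h,\nabla\varphi_h)|\le C\big(r^{-1}\|\nabla\theta\|_G+r^{-2}\|\theta\|_G\big)\|\varphi_h\|_G\le Cr^{-2}\|\theta\|\,\|\varphi_h\|_G.$$
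By the Riesz theorem, $p_h=S_h\pi$ for some $\pi$ supported in $G$ with $\|\pi\|\le Cr^{-2}\|\theta\|$.

At the vertices we have $|\vartheta|\le|\theta|$, and $\vartheta=0$ at those outside $D_{4r}$. Test (3.4) with $I_h(\sigma\eta')$, where $\eta'$ is a cutoff at scale $r$, one on $D_{4r}$ and zero outside $D_{5r}$. This test function vanishes on $K$. Integration by parts and (3.2) give
$$|\lambda_h|(D_{4r})\le Cr^{-2}|D_{6r}|^{1/2}\|\Xi\|_{D_{6r}},$$
which proves the last assertion. □

We now sum these splittings over all distances from $K$. The functions in the next lemma may depend on $h$.

**Lemma 9.** *Let $0<s<2$ and $\phi=\phi_1+\phi_2$, with $\phi_1,\phi_2$ bounded in $X$. Assume that*

1. *$\phi_1$ vanishes on $K$ and outside $K_{r_0}$, and $\|m_{\phi_1}\|_{K_r\setminus K}\le Cr^s$ for $r\le2r_0$;*
2. *$D^2\phi_2=0$ on $K_{r_0/2}$, and $\|\Theta_h\phi_2\|_{L^\infty(U)}\le Ch^s$.*

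*Then $\Theta_h\phi=\vartheta+S_h\pi$, where $\vartheta\in V_h$ vanishes on $K$, and $\pi$ vanishes a.e. on $K\cap T$ for each element $T$ with $\phi_1|_T=0$. For $0<t\le r_0$,*
$$\|\vartheta\|+\|S_h\pi\|\le Ch^2,\quad \|\vartheta\|_{K_t}\le Ch^2t^s,\quad \|\pi\|\le Ch^s,\quad \int|\vartheta|\,d|\lambda_h|\le Ch^s\|\Xi\|.$$

*Proof.* For $\phi_2$, apply Lemma 8 with $D=\bar\Omega\setminus K_{r_0/2}$ and $r=r_0/20$. Both parts vanish on $K_{r_0/4}$ and satisfy all the bounds.

For $\phi_1$ we may assume $K\neq\emptyset$. Take a Whitney cover of $\mathbb R^d\setminus K$ by balls $B$ with centers $x_B$ and radii $r_B=\delta(x_B)/20$, such that the balls $7B$ have bounded overlap. Let $(\zeta_B)$ be a subordinate partition of unity by cutoffs at scale $r_B$. Only balls meeting $K_{r_0}$ matter. Write
$$\phi_1=\phi_*+\sum_{r_B\ge Mh}\zeta_B\phi_1.$$

The remainder $\phi_*$ vanishes on $K$ and outside $K_{21Mh}$, and $|D^2\phi_*|\le Cm_{\phi_1}$ off $K$. Thus $\|D^2\phi_*\|\le Ch^s$. By (3.2) and the Riesz theorem, $\Theta_h\phi_*=S_h\pi_*$ with $\|\pi_*\|\le Ch^s$, where $\pi_*$ is supported on the elements on which $\phi_*\not\equiv0$.

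For the other terms put
$$\beta_B=r_B^{d/2}\|D^2(\zeta_B\phi_1)\|_{L^\infty}.$$
Every $x\in B$ satisfies $B\subset B_{\delta(x)/2}(x)$, so $\beta_B\le C\|m_{\phi_1}\|_B$. Consequently
$$\sum_{r\le r_B<2r}\beta_B^2\le Cr^{2s}.$$
Lemma 8 with $D=\bar B$ and $r=r_B$, together with (4.1), gives $\vartheta_B,\pi_B$ supported in $7B$ with
$$\|\vartheta_B\|+r_B^2\|\pi_B\|\le Ch^2\beta_B,\qquad \int|\vartheta_B|\,d|\lambda_h|\le C\frac{h^2}{r_B^2}\ln\frac{r_B}h\;\beta_B\|\Xi\|_{7B}.$$

By bounded overlap and the Cauchy–Schwarz inequality, the balls with $r\le r_B<2r$ contribute at most
$$Ch^2r^s,\qquad Ch^2r^{s-2},\qquad Ch^2r^{s-2}\ln(r/h)\,\|\Xi\|$$
to $\|\vartheta\|$, $\|\pi\|$ and $\int|\vartheta|\,d|\lambda_h|$, respectively. They contribute to $\|\vartheta\|_{K_t}$ only if $r\le t$. Sum over $r=2^jMh$, using $0<s<2$. Finally, $\|S_h\pi\|\le\|\Theta_h\phi\|+\|\vartheta\|\le Ch^2$. □

## 5. Error Estimates between $(\mathbb P)$, $(\mathbb P^N)$ and $(\mathbb P_h)$

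### 5.1. The Dual Problem

Let $K$ be regular. Consider data $g=g_0+g_1$, where $g_0\in L^2(\Omega)$ and $g_1$ is a finite measure concentrated outside $K_{2r_0}$. Put $|g|_*=\|g_0\|+|g_1|(\Omega)$. With $X_K=\{\varphi\in X:\varphi|_K=0\}$, the dual problem is
$$z\in X_K,\qquad a(z,\varphi)=\langle g,\varphi\rangle\quad\forall\varphi\in X_K.\tag{$\mathbb P_D$}$$
Boundary regularity for the clamped problem [1] and the embedding $H^4\subset C^2$ give
$$\|z\|_{2,2}+\|z\|_{H^4(K_{r_0}\setminus K)}\le C|g|_*,\qquad |D^jz|\le C\delta^{2-j}|g|_*\ \text{ on }K_{r_0}\setminus K,\quad j\le2.\tag{5.1}$$

For small $\rho>0$, let $\chi$ be a cutoff at scale $\rho$, zero on $K_\rho$ and one outside $K_{2\rho}$. Let $\Sigma=\{\operatorname{dist}(\cdot,\Gamma)<6\rho\}$, so that $|\Sigma|\le C\rho$. We write $w_-=\max(-w,0)$.

**Lemma 10.** *Let $K$ be regular and $e=y+S\pi$, where $y\in X$ and*
$$\|y\|_{2,2}^2+\int|y|\,d|\lambda|\le C\rho^3,\qquad \|(\sigma y)_-\|_\Sigma\le C\rho^{7/2},\tag{5.2}$$
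$$\|\pi\|\le C\rho^{3/2},\qquad \|S\pi\|\le C\rho^2,\qquad \pi=0\ \text{on }K\setminus\Sigma.\tag{5.3}$$
*Then $|\langle g,e\rangle-a(e,\chi z)|\le C\rho^2|g|_*$.*

*Proof.* Let $|g|_*=1$. Testing $(\mathbb P_D)$ with $\chi e$ and integrating by parts gives
$$\langle g,e\rangle-a(e,\chi z)=(g_0,(1-\chi)e)-\alpha(\omega,e),\qquad \omega=\Delta^2(\chi z)-\chi\Delta^2z.$$
The commutator $\omega$ is supported in $\{\rho\le\delta\le2\rho\}$.

*The term with $g_0$.* Let $t=\rho^{1/2}\ge2\rho$, and cover $K_t$ with bounded overlap by balls $B$ of radius $2t$ centered in $K$. Since $|B\cap K|\ge c|B|$, approximation by affine functions gives
$$\|y\|_B\le C\big(t^{-d/2}\|y\|_{L^1(B\cap K)}+t^2\|D^2y\|_B\big).$$
By (2.5) and (5.2), $\|y\|_{K_t}\le C(\rho^{3-d/4}+\rho^{5/2})\le C\rho^2$. With (5.3), we obtain $\|(1-\chi)e\|\le C\rho^2$.

*The term $(\omega,y)$.* Cover $\operatorname{supp}\omega$ by $O(\rho^{1-d})$ balls $B$ of radius $3\rho$ centered on $\Gamma$, such that the balls $2B\subset\Sigma$ have bounded overlap.

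Let $\ell$ be affine and $x\in B$. The mean of $|\ell|$ over $B_{3\rho}(x)$ equals $\ell(x)$ plus twice the mean of $\ell_-$. Hence
$$\|\ell\|_{L^\infty(B)}\le C\big(|\ell(x)|+\rho^{-d/2}\|\ell_-\|_{2B}\big).$$
Choose $\ell$ with $\|\sigma y-\ell\|_{L^\infty(2B)}\le C\rho^{2-d/2}\|D^2y\|_{2B}$, and average over $x\in B$ with respect to $|\lambda|$. Since $|\lambda|(B)\ge c\rho^{d-1}$ by (2.5),
$$\|y\|_{L^\infty(B)}\le C\Big(\rho^{1-d}\int_B|y|\,d|\lambda|+\rho^{2-d/2}\|D^2y\|_{2B}+\rho^{-d/2}\|(\sigma y)_-\|_{2B}\Big).$$

By (5.1), $|\omega|\le C(\rho^{-2}+\rho^{-1}|D^3z|)$, and $D^3z$ is bounded in $L^6(K_{r_0}\setminus K)$. Thus $\|\omega\|_{L^1(B)}\le C\rho^{d-2}$. Summing over the balls gives
$$|(\omega,y)|\le C\Big(\rho^{-1}\int|y|\,d|\lambda|+\rho^{1/2}\|D^2y\|+\rho^{-3/2}\|(\sigma y)_-\|_\Sigma\Big)\le C\rho^2.$$

*The term $(\omega,S\pi)$.* Extend $z$ from $K_{r_0/2}\setminus K$ to a compactly supported $\tilde z$ with $\|\tilde z\|_{4,2}\le C$. Then $\omega=(1-\chi)\Delta^2\tilde z-\Delta^2((1-\chi)\tilde z)$, and therefore
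$$(\omega,S\pi)=((1-\chi)\Delta^2\tilde z,S\pi)+(\Delta((1-\chi)\tilde z),\pi).$$
The function $\Delta((1-\chi)\tilde z)$ is uniformly bounded by (5.1), and its product with $\pi$ vanishes outside $\Sigma$. Hence
$$|(\omega,S\pi)|\le C\|S\pi\|+C\rho^{1/2}\|\pi\|\le C\rho^2.\qquad\square$$

### 5.2. The Main Result

We first estimate the control. Define
$$v_h=\bar u_h-I_h\psi+\Theta_h\psi_0,\qquad \theta=\Theta_h(\bar u-\psi_0),\qquad e=S(\bar q_h-\bar q).$$
Feasibility gives $\sigma v_h=|v_h|$ on elements contained in $U$, and complementarity gives $v_h=0$ on $\operatorname{supp}\lambda_h$. Moreover,
$$R_he=\bar u_h-R_h\bar u=v_h-I_hv+\theta,\qquad \|e-(\bar u_h-\bar u)\|\le Ch^2.\tag{5.4}$$
The quantity to be estimated is
$$E_h=\|\bar q_h-\bar q\|^2+\int|v|\,d|\lambda_h|+\int|v_h|\,d|\lambda|.$$

**Theorem 11.** *Let $K$ be thick, let the bounds be compatible, and let $s>1$ be as in Lemma 3. Then $E_h\le Ch^{2s}$, and*
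$$\|\bar q-\bar q_h\|+\|\bar u-\bar u_h\|\le Ch^s.$$
*For Lipschitz $K$ one can take $s=3/2$. If $K$ is regular, then $E_h\le Ch^2|\ln h|$ also without compatibility.*

*Proof.* Test (3.4) with $v_h-I_hv=R_he-\theta$. This gives
$$\begin{aligned}&\alpha(\xi_h,\bar q_h-\bar q)+(\bar u_h-\bar u,R_he-\theta)+\int|v|\,d|\lambda_h|+\int|v_h|\,d|\lambda|\\&\qquad=\langle\lambda,I_hv\rangle+\alpha(\nabla\xi_h,\nabla\theta).\end{aligned}$$
We have $\|R_he-\theta-(\bar u_h-\bar u)\|\le Ch^2$. Lemma 7 and Young's inequality therefore yield
$$E_h\le Ch^{2s}+C|(\nabla\xi_h,\nabla\theta)|,\qquad \|\Xi\|\le C\big(E_h^{1/2}+h^s\big).\tag{5.5}$$

For compatible bounds, write $\bar u-\psi_0=\phi_1+\phi_2$ with
$$\phi_1=\zeta_0v,\qquad \phi_2=(1-\zeta_0)v+\psi-\psi_0.$$
The first hypothesis of Lemma 9 follows from Lemma 4. The second follows from (4.1), since $\phi_2\in W^{2,\infty}(\Omega_1)$ by interior regularity away from $K$. Thus $\theta=\vartheta+S_h\pi$, and (3.4) gives
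$$\alpha(\nabla\xi_h,\nabla\theta)=\alpha(\xi_h,\pi)+\langle\lambda_h,\vartheta\rangle-(\bar u_h-\bar u,\vartheta).$$
The right-hand side is at most $Ch^s\|\Xi\|$ in absolute value. With (5.5) this proves $E_h\le Ch^{2s}$, and (5.4) gives the state estimate.

For regular $K$ and any $\psi_0$, Lemma 5 and (4.1) give
$$\|\theta\|_{L^\infty(U)}\le Ch^2|\ln h|.\tag{5.6}$$
Testing (3.4) with $\theta$ and using Lemma 6, we find $|(\nabla\xi_h,\nabla\theta)|\le Ch^2|\ln h|$. Insert this in (5.5). □

**Theorem 12.** *Under the assumptions of Sections 2 and 3, let $d\in\{2,3\}$ and let $K$ be regular. For sufficiently small $h$,*
$$\|\bar u-\bar u_N\|\le Ch^2$$
*and*
$$\|\bar u-\bar u_h\|+\|\bar u_N-\bar u_h\|+|\lambda_h|(\Omega\setminus K_{2r_0})\le C\begin{cases}h^2&\text{for compatible bounds and }A=K,\\ h^2|\ln h|&\text{for compatible bounds},\\ h^{4/3}|\ln h|^{2/3}&\text{in all cases}.\end{cases}$$
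*The constant $C$ is independent of $h$ and $N$.*

*Proof.* Put $\rho=h$ for compatible bounds and $\rho=(h^2|\ln h|)^{1/3}$ otherwise. Then $\rho\ge h$. Theorem 11 and (5.5) give $E_h\le C\rho^3$ and $\|\Xi\|\le C\rho^{3/2}$.

*Step 1: the hypotheses of Lemma 10.* For compatible bounds, use the splitting $\theta=\vartheta+S_h\pi$ from the preceding proof, with $s=3/2$. Otherwise take $\vartheta=\theta$ and $\pi=0$. In both cases $\pi$ vanishes on the elements contained in $K$, and (5.3) holds. By Lemma 9 or (5.6), respectively,
$$\int|\vartheta|\,d|\lambda|\le C\rho^3,\qquad \|\vartheta\|_\Sigma\le C\rho^{7/2}.$$
The function $y=e-S\pi$ satisfies $\|y\|_{2,2}\le C\rho^{3/2}$. By (5.4),
$$y=v_h-I_hv+\vartheta+(y-R_hy).$$
On $K\cup\Sigma$ we have $\sigma v_h\ge0$, and $|I_hv|\le C\rho^3$ by (2.5). Furthermore $\|y-R_hy\|\le Ch^2\rho^{3/2}$, and Lemma 7 gives $\int|y-R_hy|\,d|\lambda|\le Ch^{3/2}\rho^{3/2}$. Together with the bound on $E_h$, this proves (5.2).

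*Step 2: consistency.* Let $|g|_*=1$ and $\phi=\chi z$. We claim that
$$|a(e,\phi)-\langle\lambda_h,\phi\rangle|\le C\rho^2.\tag{5.7}$$

By (5.1), $\phi$ is bounded in $X$ and $m_{\zeta_0\phi}\le C$. Also $|K_r\setminus K|\le Cr$, and (3.1) gives $\|\Theta_h((1-\zeta_0)\phi)\|_{L^\infty}\le Ch^{1/2}$. Lemma 9 therefore applies with $s=1/2$ and gives $\Theta_h\phi=\vartheta'+S_h\pi'$. Since $\phi$ vanishes on all elements meeting $K$, both $\pi'$ and $\varphi_h=I_h\phi-\vartheta'$ vanish on $K$. Note that
$$R_h\phi=\varphi_h-S_h\pi',\qquad \|\phi-\varphi_h\|\le Ch^2.$$

By the proof of Lemma 5 and convexity of $\Omega$, we have $\bar q\in H^2(\Omega\setminus K)$. Let $\tilde q\in X$ extend $\bar q|_{\Omega\setminus K}$, and put $\tilde\xi_h=\bar q_h-R_h\tilde q$. Then
$$\|\tilde\xi_h\|_{\Omega\setminus K}\le C\rho^{3/2},\qquad (\nabla\tilde\xi_h,\nabla\varphi_h)=(\nabla\xi_h,\nabla\varphi_h).$$
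Using $\Delta\phi=0$ on $K$, then (3.4) and (5.4), we obtain
$$\begin{aligned}a(e,\phi)&=\alpha(\bar q_h-\tilde q,-\Delta\phi)+(e,\phi)\\&=\alpha(\nabla\tilde\xi_h,\nabla R_h\phi)+(e,\phi)+O(h^2)\\&=\langle\lambda_h,\phi\rangle-\langle\lambda_h,\vartheta'\rangle-\alpha(\tilde\xi_h,\pi')+O(h^2).\end{aligned}$$
By Lemma 9, the second and third terms are $O(h^{1/2}\rho^{3/2})$. This proves (5.7).

*Step 3: the multiplier near $K$.* On $K_{2r_0}$ we have $|z|\le C\delta^2$, and $\chi=0$ where $\delta<\rho$. Hence $|\chi z|\le C|v|/\rho$ there, by (2.5). It follows that
$$\int_{K_{2r_0}}|\chi z|\,d|\lambda_h|\le CE_h/\rho\le C\rho^2.$$
Let $\nu$ be the restriction of $\lambda_h$ to $\Omega\setminus K_{2r_0}$. Lemma 10 and (5.7) now give, for all admissible $g$,
$$|\langle g,e\rangle-\langle\nu,z\rangle|\le C\rho^2|g|_*.\tag{5.8}$$
The choice $g=g_0=e$ yields
$$\|e\|\le C\big(\rho^2+|\nu|(\Omega)\big).\tag{5.9}$$

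*Step 4: the multiplier away from $K$.* If $A=K$, then $\nu=0$ for small $h$ by Lemma 6. In general, take $g=g_1=\nu$. Since $\sigma(1-\zeta_0)\in X_K$,
$$|\nu|(\Omega)=a(z,\sigma(1-\zeta_0))\le Ca(z,z)^{1/2}.$$
On $\operatorname{supp}\nu$, (5.4), (3.1) and (5.6) give
$$\sigma e=\sigma(e-R_he)-|v|+\sigma\theta\le C(\rho^2+h^2|\ln h|).$$
Hence (5.8) implies
$$c\,|\nu|(\Omega)^2\le a(z,z)=\langle\nu,z\rangle\le C(\rho^2+h^2|\ln h|)\,|\nu|(\Omega).$$
With (5.9) and (5.4), this proves the bounds for $\|\bar u-\bar u_h\|$ and for the multiplier.

*Step 5: the problem $(\mathbb P^N)$.* Put $e_N=\bar u_N-\bar u$ and $v_N=I_h(\bar u_N-\psi)$. Then
$$e_N=v_N-I_hv+(e_N-I_he_N).$$
Testing (3.3) with $e_N$ and using Lemma 7 gives
$$\begin{aligned}a(e_N,e_N)+\int|v|\,d|\lambda_N|+\int|v_N|\,d|\lambda|&=\langle\lambda,I_hv\rangle-\langle\lambda,e_N-I_he_N\rangle\\&\le Ch^3+Ch^{3/2}\|e_N\|_{2,2}.\end{aligned}$$
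The left-hand side is therefore $O(h^3)$.

As in Step 1, Lemma 10 applies with $y=e_N$, $\pi=0$ and $\rho=h$. By (3.3), the analog of (5.7) holds with zero error. Also $\sigma e_N=-|v|\le0$ on $\operatorname{supp}\lambda_N$. Steps 3 and 4 thus give $\|e_N\|\le Ch^2$. The triangle inequality completes the proof. □

## 6. Implications and Sharpness of Theorem 12

### 6.1. The Standard Scheme

Constant bounds are compatible with $\psi_0=0$. If $K=\emptyset$, then $K$ is regular and all bounds are compatible. Theorem 12 therefore contains the following.

**Corollary 13.** *Let $\psi_0=0$ and $d\in\{2,3\}$.*

1. *If the bounds are constant and $A=K$ is regular, then $\|\bar u-\bar u_h\|\le Ch^2$.*
2. *If $\lambda=0$, then $\|\bar u-\bar u_h\|+|\lambda_h|(\Omega)\le Ch^2|\ln h|$.*

The first rate is the approximation order of $V_h$. For our smoother data, the second improves the rates $h^2|\ln h|^3$ for $d=2$ and $h|\ln h|$ for $d=3$ in [16, Theorem 21].

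### 6.2. Lower Bounds

**Theorem 14.** *Let $d\in\{2,3\}$, $\Omega=(-4,4)^d$, $\alpha>0$ and $\psi_0=0$.*

*(a) There are constant bounds, a Lipschitz function $u^d$ and a sequence of uniform meshes with $h\to0$, such that $A=K$ is a flat $(d-1)$-dimensional ball and*
$$\|\bar u-\bar u_h\|\ge ch.$$

*(b) There are smooth bounds, a Lipschitz function $u^d$ and a quasi-uniform sequence of meshes with $h\to0$, such that $A=K$ is regular and*
$$\|\bar u-\bar u_h\|\ge ch^{4/3},\qquad \|\bar u_N-\bar u_h\|\ge ch^{4/3}.$$

*Proof.* We translate the contact set relative to the mesh. The error in the optimal value will change by $ch^2$ over a distance of order $h$ in (a) and $h^{2/3}$ in (b). Its derivative is bounded by the state error.

*Step 1: the data.* We construct $v^0\ge0$ in $W^{3,\infty}$, equal to one outside $(-3,3)^d$ and with zero set $K^0$, such that
$$\alpha\Delta^2v^0=\lambda^0-f^0.$$
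Here $f^0$ is Lipschitz, and $\lambda^0\ge0$ has support $K^0$. It suffices to define $v^0$ near $K^0$ and to continue it as a smooth positive function. Write $x=(x_1,x')$.

For (a), let $K^0=\{0\}\times\{|x'|\le1\}$ and
$$v^0=x_1^2+b(x')+m(x')|x_1|^3.$$
The functions $b,m\ge0$ are smooth, with $b>0$ exactly for $|x'|>1$ and $m>0$ exactly for $|x'|<1$. Then $\lambda^0=12\alpha m\,dS|_{K^0}$. Take $u^-=-1$.

For (b), let $K^0\subset\{x_1\le0\}\cap(-2,2)^d$ be a smooth convex body whose boundary contains $\{0\}\times[-1,1]^{d-1}$. Put $v^0=\delta^3-L\delta^4$, where $\delta$ is the distance to $K^0$. For large $L$, the exterior trace of $-\alpha\Delta^2v^0$ on $\partial K^0$ is positive. Extend $-\alpha\Delta^2v^0$ from outside to a smooth function $f^0$ that is positive on $K^0$. Then
$$\lambda^0=f^0dx|_{K^0}+6\alpha\,dS|_{\partial K^0}.$$
Take $u^-$ smooth, equal to $-x_1x_2$ on $(-2,2)^d$ and to $-1$ outside $(-3,3)^d$.

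In both cases let $u^+$ be a large constant. For $|t|<1/2$, let $v^t,f^t,\lambda^t,K^t$ be the translates by $te_1$. By Theorem 1, $\bar u^t=u^-+v^t$ is the optimal state for
$$u^{d,t}=\bar u^t+\alpha\Delta^2u^--f^t,$$
with multiplier $\lambda^t$. In (b), $K^t$ is regular. The map $t\mapsto u^{d,t}$ is $C^1$ into $L^2(\Omega)$ with bounded derivative.

*Step 2: the optimal values.* Let $\mathcal V(t)$ and $\mathcal V_h(t)$ be the continuous and discrete optimal values. They are Moreau envelopes evaluated at $u^{d,t}$, so
$$(\mathcal V_h-\mathcal V)'(t)=(\bar u^t-\bar u_h^t,\partial_tu^{d,t}).\tag{6.1}$$

Omit $t$ for the moment. Let $u_h=S_h(\bar q+p)$ and $\beta=(\bar u-u^d,\bar u-R_h\bar u)$. Expanding $J$ and testing (2.1) with $S_hp$ gives
$$J(\bar q+p,u_h)-\mathcal V+\beta=\tfrac12\|u_h-\bar u\|^2+\tfrac\alpha2\|p\|^2+\alpha(\bar q-R_h\bar q,p)+\langle\lambda,S_hp\rangle.$$
Since $\lambda(T)\le Ch^{d-1}$, Lemma 7 gives $\|\bar q-R_h\bar q\|\le Ch^{3/2}$, uniformly in $t$. The lower constraint reads
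$$S_hp\ge\Theta_h\bar u^t-I_hv^t.\tag{6.2}$$
Therefore $W=\mathcal V_h-\mathcal V+\beta$ satisfies
$$\langle\lambda^t,\Theta_h\bar u^t-I_hv^t\rangle-Ch^3\le W(t)\le\langle\lambda^t,S_hp\rangle+C\|p\|^2+Ch^3\tag{6.3}$$
whenever $\bar q+p$ is feasible for $(\mathbb P_h)$.

*Step 3: uniform meshes.* Divide $\Omega$ into cubes of side $k=1/n$, and each cube into the $d!$ Kuhn simplices along its diagonal in direction $(1,\dots,1)$. Thus $h=\sqrt d\,k$. Mark the operators on this mesh by a superscript $\circ$. We recall the supercloseness argument, cf. [3].

For a discrete function $\varphi_h$, the derivative $\partial_i\varphi_h$ is constant on the patch $P$ of simplices sharing an edge parallel to $e_i$. It is zero if the edge lies in $\partial\Omega$. The other patches are symmetric about the midpoint of their edge, so $\int_P\partial_i(\phi-I_h^\circ\phi)=0$ for quadratic $\phi$. For $\phi\in X\cap W^{3,6}(\Omega)$, the Bramble–Hilbert lemma gives
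$$|(\nabla\Theta_h^\circ\phi,\nabla\varphi_h)|\le Ck^2\|\phi\|_{3,6}\|\varphi_h\|_{1,6/5}.$$
On the cube, the Laplacian is an isomorphism from $W^{1,6}_0$ onto $W^{-1,6}$. The Ritz projection is stable in $W^{1,\infty}$ [18, 13], and hence in $W^{1,6}$. It follows that
$$\|\Theta_h^\circ\phi\|_{1,6}\le Ck^2\|\phi\|_{3,6}.$$

Fix $t^*\in(-1/2,1/2)$. By compactness of $W^{1,6}\subset C(\bar\Omega)$, along a subsequence of meshes
$$k^{-2}\Theta_h^\circ\bar u^t\to\Phi\quad\text{uniformly as }k\to0,\ t\to t^*.$$
Put $\Lambda=\langle\lambda^{t^*},\Phi\rangle$.

For fixed $\Psi\in C_c^\infty(\Omega)$, the choice $p=-k^2\Delta\Psi$ gives $S_hp=k^2(\Psi+o(1))$ uniformly. For small $k$ it is feasible as soon as (6.2) holds at the vertices in a fixed neighborhood of $K^{t^*}$. In that case (6.3) gives
$$W(t)\le k^2\big(\langle\lambda^{t^*},\Psi\rangle+o(1)\big).\tag{6.4}$$

*Step 4: case (a).* Let $t_0\in k\mathbb Z$ be nearest to $t^*$, and let $t_1=t_0+k/2$. The set $K^{t_0}$ lies in a mesh hyperplane. On it $I_hv^{t_0}=O(k^3)$, since $b$ vanishes to infinite order on $\{|x'|\le1\}$. Hence $W(t_0)\ge k^2(\Lambda+o(1))$.

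On the other hand, $v^{t_1}\ge k^2/4$ at all vertices. Any $\Psi$ with $\Phi-\frac15\le\Psi\le\Phi-\frac18$ near $K^{t^*}$ is therefore admissible in (6.4), and
$$W(t_1)\le k^2\big(\Lambda-\tfrac18\lambda^0(\Omega)+o(1)\big).$$

*Step 5: case (b).* Choose one layer of cubes meeting $\{x_1=t^*\}$, and split each of its simplices $T$ at the barycenter $x_T$. The new hat functions $b_T$ are orthogonal in $H^1_0$ to each other and to the old space. Thus
$$\Theta_h\phi=\Theta_h^\circ\phi+\sum_T\gamma_T(\phi)b_T,\qquad \gamma_T(\phi)=(\phi-I_h^\circ\phi)(x_T)+\frac{(\Delta\phi,b_T)}{\|\nabla b_T\|^2},$$
and $|\gamma_T(\phi)|\le Ck^2\|D^2\phi\|_{L^\infty(T)}$. The number $\gamma_T(-x_1x_2)$ is the covariance of the first two coordinates of the vertices of $T$. It equals $k^2/9$ for $d=2$, and $k^2/8$ or $k^2/16$ for $d=3$.

Let $\{x_1=t_0\}$ be the midplane of the layer. On simplices meeting $K^{t_0}$ we have $D^2v^{t_0}=O(k)$ and $I_hv^{t_0}=O(k^3)$. So $\gamma_T(\bar u^{t_0})\ge k^2/17$ for the refined ones, once $k$ is small. On the midplane, $\sum_Tb_T$ is $k$-periodic with a positive mean independent of $k$. The flat part of $\partial K^{t_0}$ lies in this plane. Hence (6.3) gives
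$$W(t_0)\ge k^2(\Lambda+c_0+o(1)),$$
with $c_0>0$ independent of $t^*$.

Now let $t_1=t_0-L_1k^{2/3}$. Every new vertex has distance at least $L_1k^{2/3}-k$ from $K^{t_1}$. For a large fixed $L_1$ we therefore have $v^{t_1}(x_T)\ge|\gamma_T(\bar u^{t_1})|$. Any $\Psi$ with $\Phi+\varepsilon\le\Psi\le\Phi+2\varepsilon$ near $K^{t^*}$ is then admissible in (6.4). For small fixed $\varepsilon>0$,
$$W(t_1)\le k^2\big(\Lambda+\tfrac12c_0+o(1)\big).$$

*Step 6: one fixed problem.* Continuity of $t\mapsto(\bar u^t,u^{d,t})\in X\times L^2(\Omega)$ gives $\beta(t_0)-\beta(t_1)=o(k^2)$. In both cases, $\mathcal V_h-\mathcal V$ thus changes by at least $ck^2$ between $t_0$ and $t_1$. By (6.1), some $t$ between them satisfies
$$\|\bar u^t-\bar u_h^t\|>c\,h^\tau,\tag{6.5}$$
with $\tau=1$ in (a) and $\tau=4/3$ in (b). The constant $c>0$ does not depend on $t^*$.

Let $O_j$ be the set of $t$ for which (6.5) holds on some mesh of the respective type with $h<1/j$. For large $j$ it is open, because both solutions depend continuously on $t$. It is dense, because $t^*$ was arbitrary. Baire's theorem provides a parameter $t$ lying in all these sets. This proves the lower bounds for $\|\bar u-\bar u_h\|$. The last bound in (b) follows from $\|\bar u-\bar u_N\|\le Ch^2$. □

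Part (b) shows that, for $d=2$ and constraints at all vertices, the constant $C_{h,N}$ in (1.1) can grow at least like $h^{-2/3}|\ln h|^{-3}$, even for a regular contact set. For the same data and meshes, Theorem 12 gives the rate $h^2$ once the bounds are discretized compatibly.
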